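\documentclass[10pt,letterpaper]{article}
\usepackage[textwidth=5.8in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newtcolorbox{stepbox}[1]{colback=black!3,colframe=black!55,boxrule=0.6pt,fonttitle=\bfseries,title={#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\LL}{\mathcal{LL}}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{D_{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tilde\theta}
\newcommand{\ts}{\tilde s}

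\title{Exact Likelihood Stationarity from a Fixed Number of Samples:\\ Pooled Importance Weights for Variational Autoencoders\\ in Nonlinear Mixed-Effects Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The VAE-NLME algorithm fits nonlinear mixed-effects (NLME) models by importance sampling from the encoder of a variational autoencoder (VAE). Rohleff and Schropp proved that, with $K$ samples per individual and iteration, the limit inferior of the log-likelihood gradient is $O(1/K)$, provided that the iterates stay in a compact set. This paper removes the error floor. When the weights are normalized over all iterations instead of the current one, the gradient tends to zero almost surely for every fixed $K\ge1$. No further model evaluation is needed, and the training of the encoder remains arbitrary. An example shows that the original normalization does not have this property. For the usual covariance structures and a safeguarded proposal, the compactness assumption is removed as well, with the gradient measured in the Fisher metric. For step sizes of order $k^{-a}$, $2/3<a\le1$, the iterates either leave every compact set or converge to a single stationary point with negative semidefinite Hessian. In smooth models, limits with singular random-effects covariance satisfy the Karush--Kuhn--Tucker conditions.

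\medskip\noindent\textbf{Keywords:} Variational Autoencoder, Importance Sampling, Stochastic Approximation EM, Stability, Nonlinear Mixed-Effects Modeling
\end{abstract}

\section{Introduction}
Nonlinear mixed-effects (NLME) models describe repeated measurements $x$ through unobserved individual parameters $z$. Their population parameters are estimated by solving
\[
\max_\theta\ \LL(\theta),\qquad \LL(\theta)=\log\int p(x|z;\theta)\,p(z;\theta)\,dz .
\]
The stochastic approximation EM algorithm (SAEM) \cite{DLM,KL} handles the integral by posterior simulation. The VAE-NLME algorithm of Rohleff and Schropp \cite{RS} draws instead $K$ samples per individual from the encoder of a variational autoencoder (VAE) \cite{KW} and corrects them with self-normalized importance weights.

Their main result \cite[Theorem~3]{RS} holds however the encoder is trained. It assumes that the sufficient statistics remain in a compact set on which the M-step is smooth, and it makes three assertions. First, $\liminf_k\|\nabla\LL(\theta^{(k)})\|\le C/K$. Second, the iterates approach the stationary set if $K=K_k\to\infty$ and $\sum_k\gamma_k/K_k<\infty$, where $\gamma_k$ is the step size. Third, near a nondegenerate maximum likelihood estimator the asymptotic error is $O(1/K)$. Thus exactness requires an unbounded cost per iteration. Moreover, the compactness assumption excludes a common situation, namely a variance component that tends to zero. Two questions arise. Can the limit be exact for fixed $K$ and arbitrary encoder training? And what does the algorithm do when stability is not assumed?

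The answer to the first question is to divide the weights of each individual by their running average. The samples then enter linearly, and the bias disappears. However, every individual now moves with its own random step size, so the usual proof that $\LL$ increases along the mean field no longer applies. We use instead a likelihood bound attached to a noise-free copy of the statistics. Its increments control both the gradient and the speed at which the local scale of the prior changes. This also answers the second question. Section~\ref{sec:main} states the theorems and Section~\ref{sec:strategy} describes their proofs. Section~\ref{sec:example} shows that the original normalization really has a floor.

\medskip\noindent\emph{Related work.}
The SAEM theory of \cite{DLM,KL} assumes compactness or enforces it by truncation. For biased samplers, \cite{TD,GKDG} bound the asymptotic error on the event of stability. Conditional importance sampling is exact with a fixed number of particles \cite{LL,NLB}, but these analyses need a Markov kernel that depends regularly on slowly moving parameters, which an arbitrarily trained encoder does not provide.

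Averaging normalizing constants over iterations is not new. The estimator closest to ours is the ratio estimator of McNamara, Loper and Regier \cite{MLR}, proven consistent for a fixed target and independent runs. Moving averages of inner expectations are also standard in compositional optimization \cite{GRW,WY}, including likelihood problems \cite{JQW}, where gradient methods are analyzed under global smoothness conditions. Here the target moves through the M-step and may degenerate, and the contribution is the convergence theory in that setting.

The proofs borrow the lower-bound view of EM from \cite{NH,Mai}. A parametrization-free analysis of deterministic EM is given in \cite{KKS}. Convergence to one point follows the {\L}ojasiewicz method of \cite{Tad,DK}, and the exponent $2/3$ is that of \cite{DK}. The exclusion of saddle points follows the method of \cite{Pem,BD}.

\section{Background}
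\subsection{NLME Models}
For individuals $i=1,\dots,N$ and observations $j=1,\dots,n_i$, let
\[
x_{ij}=f_{ij}(z_i)+g_{ij}(z_i)\sqrt v\,\epsilon_{ij},\qquad z_i\sim\mathcal N(m_i,\Omega),\qquad m_i=C_i\beta\in\R^d,
\]
where $\epsilon_{ij}\sim\mathcal N(0,1)$ and all $z_i,\epsilon_{ij}$ are independent. This is the model of \cite{RS}, with $v=\sigma^2$ and with the parameter transformation absorbed into the measurable functions $f_{ij},g_{ij}$. The stacked design matrix has full column rank. The matrix $\Omega$ is block diagonal for a fixed partition of the coordinates, which includes full and diagonal $\Omega$. The parameter space $\Theta$ consists of all such $\theta=(\beta,\Omega,v)$ with $\Omega\succ0$ and $v>0$. The data are fixed.

Write $p_i(\theta)=\int p(x_i,z;\theta)\,dz$, so that $\LL=\sum_i\log p_i$, and let $\pi_i(\theta)$ be the posterior distribution of $z_i$. Put
\[
\eta_i=\Omega^{-1/2}(z-m_i),\qquad R_i(z)=\sum_{j}\frac{(x_{ij}-f_{ij}(z))^2}{g_{ij}(z)^2},\qquad N_{\rm tot}=\sum_in_i .
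\]

\subsection{Sufficient Statistics and the M-Step}
With the column vector $\bar z=(1,z)$, define
\[
S_i(z)=\big(\bar z\bar z^\top,R_i(z)\big),\qquad \bar S_i(\theta)=\E_{\pi_i(\theta)}S_i,\qquad
G_i(\theta)=\begin{pmatrix}1&m_i^\top\\ m_i&\Omega+m_im_i^\top\end{pmatrix}.
\]
Let $\mathcal A$ be the affine space of all $s=(s_i)_{i\le N}$, $s_i=(A_i,\rho_i)$, where $A_i$ is symmetric with upper left entry one and $\rho_i\in\R$. Call $s$ \emph{realizable} if each $s_i$ is the mean of $S_i$ under a probability measure. For a polynomial $P$ of degree at most two, $s_i[P]$ is obtained by replacing $\bar z\bar z^\top$ by $A_i$. The same notation is used for differences of statistics.

Since $\bar z^\top G_i^{-1}\bar z=1+|\eta_i|^2$ and $\det G_i=\det\Omega$, the function $\log p(x_i,z;\theta)$ equals $J_i(\theta,S_i(z))$ up to a term free of $\theta$, where
\begin{equation}\label{eq:J}
J_i(\theta,s_i)=-\tfrac12\big[\tr(G_i(\theta)^{-1}A_i)+\log\det G_i(\theta)+\rho_i/v+n_i\log v\big].
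\end{equation}
Let $J=\sum_iJ_i$. The M-step is $\M(s)=\arg\max_{\theta\in\Theta}J(\theta,s)$. It depends on $s$ only through the aggregated statistics used in \cite{RS}. Fisher's identity reads $\nabla\LL(\theta)=\nabla_\theta J(\theta,s)|_{s=\bar S(\theta)}$.

\subsection{The Natural Gradient Norm}
Gradients are measured by
\begin{equation}\label{eq:nat}
|\nabla\LL|_\theta^2=\nabla_\beta\LL^\top\Big(\sum_iC_i^\top\Omega^{-1}C_i\Big)^{-1}\nabla_\beta\LL
+\big\|\Omega^{1/2}\,\nabla_\Omega\LL\,\Omega^{1/2}\big\|_F^2+(v\,\partial_v\LL)^2 ,
\end{equation}
where all derivatives are taken at $\theta$ and $\nabla_\Omega\LL$ is symmetric and block diagonal. Up to fixed factors, this is the dual norm of the complete-data Fisher information. On compact subsets of $\Theta$ it is uniformly equivalent to the Euclidean norm.

\section{The Pooled VAE-NLME Algorithm}
\subsection{Two Normalizations of the Weights}
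In iteration $k$, the encoder is updated in an arbitrary way and provides proposal densities $r_i^{(k)}$. Let $\F_{k-1}$ contain the history up to and including this update. Given $\F_{k-1}$, independent samples $z_{i1},\dots,z_{iK}\sim r_i^{(k)}$ are drawn for all $i$, and
\begin{equation}\label{eq:weights}
w_i(z)=\frac{p(x_i,z;\theta^{(k-1)})}{r_i^{(k)}(z)},\qquad
\bar w_i=\frac1K\sum_{j=1}^Kw_i(z_{ij}),\qquad
\widehat S_i=\frac1{K\bar w_i}\sum_{j=1}^Kw_i(z_{ij})S_i(z_{ij}).
\end{equation}
The \emph{per-iteration rule} of \cite{RS} is
\begin{equation}\label{eq:I}
s_i^{(k)}=s_i^{(k-1)}+\gamma_k\big(\widehat S_i-s_i^{(k-1)}\big).\tag{I}
\end{equation}
The \emph{pooled rule} stores in addition a scalar $Z_i>0$ and sets
\begin{equation}\label{eq:P}
Z_i^{(k)}=(1-\gamma_k)Z_i^{(k-1)}+\gamma_k\bar w_i,\qquad
s_i^{(k)}=s_i^{(k-1)}+\frac{\gamma_k\bar w_i}{Z_i^{(k)}}\big(\widehat S_i-s_i^{(k-1)}\big).\tag{P}
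\end{equation}
Both updates are convex combinations, so they preserve realizability. In both cases, $\theta^{(k)}=\M(s^{(k)})$.

\subsection{The Final Algorithm}
\begin{algorithm}[H]
\caption{Pooled VAE-NLME algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} realizable $s^{(0)}$ with $\theta^{(0)}=\M(s^{(0)})\in\Theta$, numbers $Z_i^{(0)}>0$, step sizes $\gamma_k$, sample size $K\ge1$
\FOR{$k=1,2,\dots$}
\STATE Update the encoder by any method and form the proposals $r_i^{(k)}$
\STATE Draw $K$ samples per individual and compute \eqref{eq:weights}
\STATE Update $Z^{(k)}$ and $s^{(k)}$ by \eqref{eq:P}
\STATE Set $\theta^{(k)}=\M(s^{(k)})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Implementation]
Both rules use the same model evaluations. The pooled rule stores $O(d^2)$ numbers per individual and has no further tuning parameter. The rules coincide when $\gamma_k=1$. A finite burn-in or exploratory phase is regarded as part of the initialization, which may be random.
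\end{remark}

\section{Main Results}\label{sec:main}
\subsection{Assumptions}
\begin{assumption}[Model]\label{a:model}
The $f_{ij}$ are bounded, and $g_{ij}\ge g_{\min}>0$.
\end{assumption}
\begin{assumption}[Step sizes]\label{a:steps}
The $\gamma_k\in(0,1)$ are deterministic, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\end{assumption}
\noindent These two assumptions are in force throughout. Only \emph{one} of the next two is needed. The first describes the setting of \cite[Theorem~3]{RS}. The second assumes nothing about the iterates.

\begin{assumption}[Stable setting]\label{a:S}
The proposals are $t_\nu(\mu_i,L_iL_i^\top)$ with $\nu>4$, where the encoder outputs $(\mu_i,L_i)$ lie in a fixed compact set $\mathcal Q$ on which $L_i$ is invertible. On an open set $\mathcal O\subseteq\mathcal A$, the maximizer $\M$ exists and is continuously differentiable, and $H_s:=-\nabla^2_\theta J(\M(s),s)\succ0$. Almost surely, the $s^{(k)}$ stay in a compact subset of $\mathcal O$, which may be random.
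\end{assumption}

\begin{assumption}[Free setting]\label{a:F}\leavevmode
\begin{enumerate}
\item[(i)] The $g_{ij}$ are bounded, and $\sum_i\inf_zR_i(z)>0$.
\item[(ii)] Block $\ell$ of $m_i$ equals $\beta_\ell c_{i\ell}$, where the $\beta_\ell$ are unconstrained matrices and the covariate vectors satisfy $X_\ell:=\sum_ic_{i\ell}c_{i\ell}^\top\succ0$.
\item[(iii)] For some $\eps_0>0$ and all $i,k,z$, one has $r_i^{(k)}(z)\ge\eps_0\,\mathcal N(z;m_i^{(k-1)},\Omega^{(k-1)})$. For rule \eqref{eq:I} only, also $\int|\eta_i|^4r_i^{(k)}dz\le1/\eps_0$, with $\eta_i$ taken at $\theta^{(k-1)}$.
\end{enumerate}
\end{assumption}

\subsection{Exact Convergence with a Fixed Sample Size}
\begin{theorem}[No floor]\label{t:main}
Let Assumption~\ref{a:S} or~\ref{a:F} hold, and run Algorithm~\ref{alg} with any fixed $K\ge1$. Almost surely, the following holds.
\begin{enumerate}
\item[(i)] \emph{Stationarity.} $\LL(\theta^{(k)})$ converges to a finite limit, and
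\[
\sum_k\gamma_k\,|\nabla\LL|^2_{\theta^{(k-1)}}<\infty,\qquad \lim_{k\to\infty}|\nabla\LL|_{\theta^{(k)}}=0 .
\]
\item[(ii)] \emph{Limit points.} Every limit point of $\theta^{(k)}$ in $\Theta$ is stationary. If one of them is an isolated stationary point, the whole sequence converges to it.
\item[(iii)] \emph{Likelihood estimate.} $\sum_i\log Z_i^{(k)}-\LL(\theta^{(k)})\to0$.
\end{enumerate}
\end{theorem}

\noindent In the stable setting, (i) gives $\nabla\LL(\theta^{(k)})\to0$ in the Euclidean norm. By (ii), a nondegenerate maximum likelihood estimator has a neighborhood such that infinitely many visits imply convergence to it. Thus the two $O(1/K)$ errors in \cite[Theorem~3]{RS} become zero, and the growing sample size is not needed.

\subsection{Identification of the Limit}
The next theorem allows stationary points that are degenerate or not isolated. It needs no smoothness of $f_{ij}$ or $g_{ij}$.

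\begin{theorem}[Interior limits]\label{t:int}
Under the assumptions of Theorem~\ref{t:main}, the following holds almost surely.
\begin{enumerate}
\item[(i)] \emph{Single limit.} Let $c_1k^{-a}\le\gamma_k\le c_2k^{-a}$ for large $k$, with $c_1,c_2>0$ and $a\in(2/3,1]$. Then either $\theta^{(k)}$ converges to a stationary point in $\Theta$, or it visits each compact subset of $\Theta$ only finitely often. Under Assumption~\ref{a:S}, the first alternative holds.
\item[(ii)] \emph{No strict saddles.} If $\theta^{(k)}\to\theta^\star\in\Theta$, then $\nabla^2\LL(\theta^\star)\preceq0$. In particular, $\theta^\star$ is a strict local maximizer if its Hessian is invertible.
\end{enumerate}
\end{theorem}

\noindent The norm \eqref{eq:nat} degenerates when $\Omega$ becomes singular. For smooth models, Euclidean optimality conditions hold nevertheless.

\begin{theorem}[Singular limits]\label{t:kkt}
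Let Assumption~\ref{a:F} hold, let $f_{ij},g_{ij}$ have bounded continuous derivatives up to order two, and run Algorithm~\ref{alg} with any fixed $K\ge1$. Then $\nabla\LL$ extends continuously to $\Omega\succeq0$, and almost surely $\liminf_k|\nabla_\beta\LL(\theta^{(k)})|=0$. Moreover, almost surely, if $\theta^{(k)}$ converges to a point $(\beta,\Omega,v)$, possibly with singular $\Omega$, then at this point
\begin{equation}\label{eq:kkt}
\nabla_\beta\LL=0,\qquad\partial_v\LL=0,\qquad\nabla_\Omega\LL\preceq0,\qquad\Omega\,\nabla_\Omega\LL=0 .
\end{equation}
\end{theorem}
\noindent These are the Karush--Kuhn--Tucker conditions for maximizing $\LL$ subject to $\Omega\succeq0$.

\subsection{The Per-Iteration Rule}
The same proof strengthens the global assertions of \cite[Theorem~3]{RS} for the original update.

\begin{theorem}[Per-iteration normalization]\label{t:I}
Let Assumption~\ref{a:S} or~\ref{a:F} hold, and use rule \eqref{eq:I}. Almost surely, the following holds.
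\begin{enumerate}
\item[(i)] \emph{Floor.} For fixed $K$,
\[
\limsup_{n\to\infty}\ \frac{\sum_{k\le n}\gamma_k|\nabla\LL|^2_{\theta^{(k-1)}}}{\sum_{k\le n}\gamma_k}\le\frac{C}{K^2}.
\]
Apart from the model and the data, $C$ depends only on $\eps_0$ in the free setting, and only on $\nu$, $\mathcal Q$ and the compact set of statistics in the stable setting.
\item[(ii)] \emph{Growing sample size.} If $K=K_k$ is deterministic with $\sum_k\gamma_k/K_k^2<\infty$, then parts (i) and (ii) of Theorem~\ref{t:main} hold.
\end{enumerate}
\end{theorem}

\subsection{Discussion}
\subsubsection{The assumptions}
\begin{itemize}
\item \emph{Model.} Boundedness of $g_{ij}$ follows from that of $f_{ij}$ for additive and combined error models. The residual condition is \cite[Assumption~1(iv)]{RS}.
\item \emph{Design.} Assumption~\ref{a:F}(ii) asks that correlated parameters share their covariates. It covers diagonal $\Omega$ with parameter-specific covariates, as in the theophylline design of \cite{RS}, and full $\Omega$ with a full matrix of covariate effects.
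\item \emph{Proposal.} Assumption~\ref{a:F}(iii) is enforced by construction. One may interpret the $t_\nu$ distribution of Assumption~\ref{a:S} as the law of $\eta_i$ instead of $z_i$. For Algorithm~\ref{alg}, one may instead mix any encoder density with a fraction $\eps_0$ of the prior. This is the defensive mixture of \cite{Hes}, and it leaves the encoder outputs completely unrestricted.
\end{itemize}
\subsubsection{The role of the encoder}
Under \eqref{eq:I}, the mean field depends on the proposal. Under \eqref{eq:P}, the mean field of the variables $Z_is_i$ does not, see \eqref{eq:y}. The encoder affects only the noise. Its quality still matters in practice, since the constants below involve worst-case bounds on the weights and can be very large.

\section{Proof Strategy}\label{sec:strategy}
Steps 1--3 lead to Theorems~\ref{t:main} and~\ref{t:I}, and Step~4 to Theorem~\ref{t:int}. Theorem~\ref{t:kkt} follows from Step~3 and the explicit M-step. The proofs are in the Appendix.

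\subsection{Preliminaries: Estimates That Are Uniform in the Prior}
\begin{stepbox}{Preliminaries}
\textit{Idea.} Statistics are measured in the standardized coordinates of the current prior, where all Gaussian priors look alike.\\
\textit{Uses.} Assumptions~\ref{a:model} and~\ref{a:steps}, and one of the two settings.\\
\textit{Provides.} Constants that do not depend on $\beta$ and $\Omega$.
\end{stepbox}
For $\chi_i=(A_i,\rho_i)$, define the Hilbert norms
\[
\|\chi_i\|_\theta^2=\|G_i(\theta)^{-1/2}A_iG_i(\theta)^{-1/2}\|_F^2+\rho_i^2,\qquad\|\chi\|^2_\theta=\sum_i\|\chi_i\|^2_\theta .
\]
The matrix part equals $\chi_i[1]^2+2|\chi_i[\eta_i]|^2+\|\chi_i[\eta_i\eta_i^\top]\|_F^2$. On $\Theta$ we use the Thompson metric: $\dist(\theta,\theta')$ is the least $\delta$ with $|\log(v'/v)|\le\delta$ and $e^{-\delta}G_i(\theta)\preceq G_i(\theta')\preceq e^\delta G_i(\theta)$ for all $i$. It induces the usual topology, and
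\begin{equation}\label{eq:norms}
\|\chi\|_{\theta'}\le e^{\dist(\theta,\theta')}\|\chi\|_\theta .
\end{equation}
In Steps 1--3, positive constants $c,C$ depend only on the model, the data and a number $B\ge1$. They may change from line to line.

\begin{lemma}[Uniform estimates]\label{l:unif}
Let $v\ge1/B$ and $p_i(\theta)\ge1/B$ for all $i$, and let $\delta=\dist(\theta,\theta')\le1$.
\begin{enumerate}
\item[(i)] $p_i(\theta)$, $\E_{\pi_i(\theta)}e^{|\eta_i|^2/4}$ and $\|\bar S(\theta)\|_\theta$ are at most $C$.
\item[(ii)] $|\log p_i(\theta')-\log p_i(\theta)|\le C\delta$ and $\KL(\pi_i(\theta)\|\pi_i(\theta'))\le C\delta^2$. In particular, the lemma also applies at $\theta'$, with a larger $B$.
\item[(iii)] For every $\theta''\in\Theta$ and $\kappa=\KL(\pi_i(\theta'')\|\pi_i(\theta))$, one has $\|\bar S_i(\theta'')-\bar S_i(\theta)\|_\theta\le C(\sqrt\kappa+\kappa)$. In particular, $\|\bar S(\theta')-\bar S(\theta)\|_\theta\le C\delta$.
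\item[(iv)] If $s$ is realizable and $\theta=\M(s)$, then $\sum_i\tr(G_i(\theta)^{-1}A_i)=N(d+1)$, $\|s\|_\theta\le C$, and $|\nabla\LL|_\theta\le C\|\bar S(\theta)-s\|_\theta$.
\end{enumerate}
\end{lemma}

\begin{definition}[Regular iterations]
Iteration $k$ is \emph{$B$-regular} if $\gamma_k\le1/2$ and the following holds for $\theta=\theta^{(k-1)}$ and all $i$.
\begin{enumerate}
\item[(R1)] $v\ge1/B$, $p_i(\theta)\ge1/B$ and $\sup_zw_i(z)\le B$.
\item[(R2)] Under \eqref{eq:P}, $1/B\le Z_i^{(k-1)}\le B$. Under \eqref{eq:I}, $\int|\eta_i|^4r_i^{(k)}dz\le B$.
\item[(R3)] On the ball $\{s\in\mathcal A:\|s-s^{(k-1)}\|_\theta\le1/B\}$, the map $\M$ is defined and satisfies $\dist(\M(s),\M(s'))\le B\|s-s'\|_\theta$.
\end{enumerate}
This is an $\F_{k-1}$-measurable condition. Let $\mathcal E_B$ be the event that all but finitely many iterations are $B$-regular.
\end{definition}

\begin{lemma}[Regularity]\label{l:reg}
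In both settings, the algorithm is well defined and $\Prob(\bigcup_{B\in\mathbb N}\mathcal E_B)=1$. One can choose $B$ depending only on the quantities listed in Theorem~\ref{t:I}(i).
\end{lemma}

\subsection{Step 1: Robbins--Monro Form}
\begin{stepbox}{Step 1}
\textit{Idea.} Pooling replaces a bias of order $1/K$ by a bias of order $\gamma_k$ and a change of speed for each individual.\\
\textit{Uses.} The bounded weights of regular iterations.\\
\textit{Provides.} One recursion for both rules.
\end{stepbox}
Under \eqref{eq:P}, put $\lambda_{k,i}=p_i(\theta^{(k-1)})/Z_i^{(k-1)}$ and $b_k=\gamma_k$. Under \eqref{eq:I}, put $\lambda_{k,i}=1$ and $b_k=1/K_k$.

\begin{lemma}[Noise and bias]\label{l:rm}
If iteration $k$ is $B$-regular, then $B^{-2}\le\lambda_{k,i}\le B^2$ and
\begin{equation}\label{eq:rm}
s_i^{(k)}=s_i^{(k-1)}+\gamma_k\Big[\lambda_{k,i}\big(\bar S_i(\theta^{(k-1)})-s_i^{(k-1)}\big)+\xi_{k,i}+\Delta_{k,i}\Big],
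\end{equation}
where $\Delta_k$ is $\F_{k-1}$-measurable, $\|\Delta_k\|_{\theta^{(k-1)}}\le Cb_k$, $\E[\xi_k|\F_{k-1}]=0$ and $\E[\|\xi_k\|^2_{\theta^{(k-1)}}|\F_{k-1}]\le C$.
\end{lemma}

\subsection{Step 2: A Shadow Sequence and Its Lyapunov Function}
\begin{stepbox}{Step 2}
\textit{Idea.} Without noise and bias, the statistics represent an average of EM lower bounds. Its maximum increases whatever the speeds of the individuals are, up to the squared distance from the true statistics.\\
\textit{Uses.} Lemmas~\ref{l:unif} and~\ref{l:rm}.\\
\textit{Provides.} A bounded, predictable Lyapunov function.
\end{stepbox}
Fix $B$, a starting index $n$ and a threshold $0<\eps_\star\le1/(12B)$. With $\alpha_{k,i}=\gamma_k\lambda_{k,i}$, define
\begin{gather*}
\ts^{(n)}=s^{(n)},\qquad \ts_i^{(k)}=(1-\alpha_{k,i})\ts_i^{(k-1)}+\alpha_{k,i}\bar S_i(\theta^{(k-1)}),\qquad \tth^{(k)}=\M(\ts^{(k)}),\\
\eps_k=\|s^{(k)}-\ts^{(k)}\|_{\tth^{(k)}},\qquad h_k=\|\bar S(\tth^{(k)})-\ts^{(k)}\|_{\tth^{(k)}},\qquad\tau_k=\sum_{j=n+1}^k\gamma_j .
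\end{gather*}
Call $k>n$ \emph{active} if iterations $n+1,\dots,k$ are $B$-regular and $\eps_n,\dots,\eps_{k-1}\le\eps_\star$. This event belongs to $\F_{k-1}$. The recursion is used only for active $k$.

\begin{lemma}[Lyapunov increase]\label{l:shadow}
Let $n$ exceed a deterministic index depending on $B$. For every active $k$, the point $\tth^{(k)}$ exists and is $\F_{k-1}$-measurable, and
\begin{gather}
\dist(\theta^{(k-1)},\tth^{(k-1)})\le3B\eps_{k-1},\qquad\dist(\theta^{(k-1)},\tth^{(k)})\le\tfrac12,\label{eq:close}\\
\delta_k:=\dist(\tth^{(k-1)},\tth^{(k)})\le C\gamma_k(h_{k-1}+\eps_{k-1})\le C\gamma_k.\label{eq:speed}
\end{gather}
Moreover, there are sequences $\Phi_j$ and $\Gamma_j\ge0$ such that, for active $k$ and $n\le j\le k$, both $\Phi_j$ and $\Gamma_j$ are $\F_{k-1}$-measurable and
\begin{equation}\label{eq:lyap}
|\Phi_j|\le C,\qquad h_j^2\le C\Gamma_j,\qquad\Phi_k-\Phi_{k-1}\ge c\gamma_k\Gamma_{k-1}-C\gamma_k\eps_{k-1}^2 .
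\end{equation}
If all $k>n$ are active, then $\Phi_k+\Gamma_k-\LL(\tth^{(k)})$ converges. The constants do not depend on $n$ or $\eps_\star$.
\end{lemma}

\subsection{Step 3: The Iterates Follow the Shadow}
\begin{stepbox}{Step 3}
\textit{Idea.} The error $\eps_k$ contracts, but the norm in which it is measured moves. By Step~2, fast movement forces $\Phi_k$ to increase. Hence $e^{-\Lambda\Phi_k}\eps_k^2$ contracts for a suitable constant $\Lambda$.\\
\textit{Uses.} Steps 1 and 2.\\
\textit{Provides.} Vanishing residuals without compactness.
\end{stepbox}
Put $b=0$ if $\sum_k\gamma_kb_k^2<\infty$, which always holds under \eqref{eq:P}. Under \eqref{eq:I} with fixed $K$, put $b=1/K$.

\begin{proposition}[Tracking]\label{p:track}
There are constants $\eps_\star,b_\star>0$ with the following property. If $b\le b_\star$, then almost surely on $\mathcal E_B$ there is $n$ such that all $k>n$ are active and
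\[
\sum_{j=n+1}^k\gamma_j\eps_{j-1}^2\le Cb^2\tau_k+O(1)\qquad(k\to\infty).
\]
If $b=0$, then also $\eps_k\to0$.
\end{proposition}

\begin{proposition}[Residuals]\label{p:res}
Let $\varrho_k=\|\bar S(\theta^{(k)})-s^{(k)}\|_{\theta^{(k)}}$. Almost surely on $\mathcal E_B$, the following holds.
\begin{enumerate}
\item[(i)] $\sum_{j\le k}\gamma_j\varrho_{j-1}^2\le Cb^2\sum_{j\le k}\gamma_j+O(1)$.
\item[(ii)] If $b=0$, then $\varrho_k\to0$, $\dist(\theta^{(k-1)},\theta^{(k)})\to0$, and $\LL(\theta^{(k)})$ has a finite limit.
\item[(iii)] Under \eqref{eq:P}, $\lambda_{k,i}\to1$ and $\sum_k\gamma_k(\lambda_{k,i}-1)^2<\infty$.
\end{enumerate}
\end{proposition}

\subsection{Step 4: Local Structure of the Pooled Recursion}
\begin{stepbox}{Step 4}
\textit{Idea.} In unnormalized variables, the algorithm is an unbiased stochastic approximation with an analytic mean field. No proposal can suppress its noise in an unstable direction.\\
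\textit{Uses.} The implicit function theorem for the M-step.\\
\textit{Provides.} The ingredients of Theorem~\ref{t:int}.
\end{stepbox}
Let $y_i=Z_is_i$. Since $Z_i$ is the upper left entry of $y_i$, the vector $y$ determines $s(y)$ and $\theta(y)=\M(s(y))$. With $Y_i(\theta)=\int S_i(z)p(x_i,z;\theta)\,dz$ and $F(y)=Y(\theta(y))-y$, rule \eqref{eq:P} becomes
\begin{equation}\label{eq:y}
y^{(k)}=y^{(k-1)}+\gamma_k\big(F(y^{(k-1)})+\zeta_k\big),\qquad\zeta_{k,i}=\bar w_i\widehat S_i-Y_i(\theta^{(k-1)}),
\end{equation}
and $\E[\zeta_k|\F_{k-1}]=0$. The field $F$ is defined on the open set $\mathcal Y$ where all $Z_i>0$ and $s(y)\in\mathcal O$. In the free setting, $\mathcal O$ is the set on which the explicit M-step \eqref{eq:ols} takes values in $\Theta$.

\begin{lemma}[Structure near an equilibrium]\label{l:local}
The maps $\LL$, $\theta(\cdot)$ and $F$ are real analytic. On $B$-regular iterations with $\theta^{(k-1)}$ in a fixed compact subset of $\Theta$, $\E[|\zeta_k|^4|\F_{k-1}]$ is bounded. Let $y^\star\in\mathcal Y$, $F(y^\star)=0$ and $\theta^\star=\theta(y^\star)$.
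\begin{enumerate}
\item[(i)] For small $\omega>0$, the function $W(y)=-\LL(\theta(y))+\frac\omega2|F(y)|^2$ satisfies $\langle\nabla W,F\rangle\le-c|F|^2$ and $|\nabla W|\le C|F|$ near $y^\star$.
\item[(ii)] Let $\nabla^2\LL(\theta^\star)$ have a positive eigenvalue. Then there is a linear form $\phi\neq0$ with $\phi\,DF(y^\star)=\kappa\phi$ for some $\kappa>0$, and $\E[\phi(\zeta_k)^2|\F_{k-1}]\ge c$ whenever $y^{(k-1)}$ is near $y^\star$.
\end{enumerate}
Here the constants may depend on $y^\star$ and $K$.
\end{lemma}

\section{An Analytical Example}\label{sec:example}
\subsection{The Model}
Let $N=2$, $d=1$, $n_i=2$, $m_i=\beta$, $g_{ij}=1$ and $f_{ij}(z)=1_{\{z>0\}}$, with data $x_1=(2,0)$ and $x_2=(1,-1)$. Then $R_1=2+2\cdot1_{\{z\le0\}}$ and $R_2=2+2\cdot1_{\{z>0\}}$. If $P$ is the prior probability of $\{z>0\}$ and $q=e^{-1/v}$, then
\begin{equation}\label{eq:exLL}
\LL(\theta)=-2\log(2\pi v)-2/v+\log\big(q+(1-q)^2P(1-P)\big).
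\end{equation}
Maximizers exist, and $\partial_\beta\LL=0$ holds exactly when $\beta=0$.

\subsection{The Floor of the Per-Iteration Rule}
\begin{proposition}[Non-vanishing gradient]\label{p:ex}
In this model, use rule \eqref{eq:I} with any fixed $K$ and either the proposal $t_\nu(0,1)$ or the proposal $t_\nu(\beta^{(k-1)},\Omega^{(k-1)})$, $\nu>4$. Almost surely, if $\theta^{(k)}$ stays in a compact subset of $\Theta$ and $\partial_\beta\LL(\theta^{(k)})\to0$, then
\[
\limsup_{k\to\infty}|\partial_v\LL(\theta^{(k)})|\ge\frac1{40K}.
\]
In particular, convergence to a stationary point has probability zero.
\end{proposition}
\noindent The first proposal is a frozen encoder, which \cite[Theorem~3]{RS} permits. The second satisfies Assumption~\ref{a:F}, so Theorem~\ref{t:main} applies to it as soon as the weights are pooled.

The example also shows that stability can fail. If both individuals have the data $(2,0)$, then $\partial_\beta\LL>0$ everywhere. By Theorem~\ref{t:main}(ii), the pooled iterates with the second proposal then leave every compact subset of $\Theta$.

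\section{Conclusion}
The $O(1/K)$ floor of the VAE-NLME algorithm comes from normalizing the weights within each iteration. With pooled weights, one sample per individual suffices for exact stationarity, and no condition on the training of the encoder is added. Stability need not be assumed in the free setting, strict saddle points are avoided, and in smooth models singular limits satisfy the constrained optimality conditions.

The results are asymptotic and do not assert global optimality. Theorem~\ref{t:kkt} characterizes singular limits but does not prove that the iterates converge when $\Omega^{(k)}$ degenerates. Finite-time performance has not been examined.

\appendix
\section{Appendix}
Besides standard martingale theory, three published results are used.
\begin{itemize}
\item \emph{Robbins--Siegmund theorem} \cite{RoS}. Let $U_k,a_k,a'_k\ge0$ be adapted, with $\E[U_k|\F_{k-1}]\le U_{k-1}-a_{k-1}+a'_{k-1}$. Almost surely on $\{\sum a'_k<\infty\}$, the sequence $U_k$ converges and $\sum a_k<\infty$.
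\item \emph{{\L}ojasiewicz inequality} \cite{Loj}. If $W$ is real analytic near $y^\star$, then $|W-W(y^\star)|^\vartheta\le C|\nabla W|$ near $y^\star$ for some $\vartheta\in(0,1)$, and hence for every larger $\vartheta$.
\item \emph{Center-stable manifold theorem} \cite{Kel}. Let $F$ be smooth with $F(y^\star)=0$. Let $E^+$ and $E^-$ be the invariant subspaces of $DF(y^\star)$ for the eigenvalues with positive and with non-positive real part. There is a $C^2$ map $\psi$ from a neighborhood of $0$ in $E^-$ to $E^+$, with $\psi(0)=0$ and $D\psi(0)=0$, such that $F$ is tangent to $y^\star+\operatorname{graph}\psi$ near $y^\star$.
\end{itemize}

\subsection{Preliminaries}
\begin{proof}[Proof of Lemma~\ref{l:unif} (Uniform estimates)]
By Assumption~\ref{a:model}, $R_i$ is bounded, so $\|S_i(z)\|_\theta\le C(1+|\eta_i|^2)$. Expectations below are taken under $\pi_i(\theta)$.

(i) Since $g_{ij}\ge g_{\min}$ and $v\ge1/B$, we have $p(x_i|z;\theta)\le C$. Thus $p_i(\theta)\le C$, and the posterior density is at most $CB$ times the prior density. Under the prior, $\eta_i$ is standard normal. This gives the other two bounds.

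(ii) Let $u=\log p(x_i,z;\theta')-\log p(x_i,z;\theta)$. By \eqref{eq:J} and the definition of $\dist$, $|u|\le C_0\delta(1+|\eta_i|^2)$. Jensen's inequality gives
\[
\log p_i(\theta')-\log p_i(\theta)=\log\E e^u\ge\E u\ge-C\delta .
\]
Hence $\theta'$ satisfies the hypothesis with a larger $B$, and exchanging the two points gives the upper bound. The divergence equals $\log\E e^u-\E u$. If $C_0\delta\le1/8$, it is at most $\E[e^u-1-u]\le\E[u^2e^{|u|}]\le C\delta^2$ by (i). Otherwise it is at most $C\delta\le8CC_0\delta^2$.

(iii) Let $\|\chi\|_\theta=1$ and $\varphi=\langle\chi,S_i-\bar S_i(\theta)\rangle_\theta$. Then $\E\varphi=0$, and (i) gives $\log\E e^{t\varphi}\le t^2\E[\varphi^2e^{t|\varphi|}]\le Ct^2$ for $0<t\le c$. The entropy inequality yields $\E_{\pi_i(\theta'')}\varphi\le\kappa/t+Ct$. Take $t=\min(c,\sqrt\kappa)$, the case $\kappa=0$ being trivial, and maximize over $\chi$. The last claim follows from (ii).

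(iv) The derivative of $J((\beta,t\Omega,v),s)$ vanishes at $t=1$. This gives $\sum_is_i[|\eta_i|^2]=Nd$, which is the trace identity. Since $A_i\succeq0$ and $\rho_i$ is bounded, $\|s\|_\theta\le C$. Put $\chi=\bar S(\theta)-s$, with last components $\chi_i[R_i]$. Subtracting $\nabla_\theta J(\theta,s)=0$ from Fisher's identity gives
\begin{equation}\label{eq:grad}
\begin{gathered}
\nabla_\beta\LL=\sum_iC_i^\top\Omega^{-1/2}\chi_i[\eta_i],\qquad v\,\partial_v\LL=\frac1{2v}\sum_i\chi_i[R_i],\\
\Omega^{1/2}\,\nabla_\Omega\LL\,\Omega^{1/2}=\frac12\sum_i\chi_i[\eta_i\eta_i^\top]_{\rm bl},
\end{gathered}
\end{equation}
where ``bl'' denotes the block diagonal part. The first term of \eqref{eq:nat} is therefore the squared length of an orthogonal projection of $(\chi_i[\eta_i])_i$. All three terms are at most $C\|\chi\|^2_\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:reg} (Regularity)]
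\emph{Stable setting.} The parameters stay in a compact subset of $\Theta$. There the norms $\|\cdot\|_\theta$ are uniformly equivalent, and $p_i$ and $v$ are bounded below. The weights are uniformly bounded, since $p(x_i,z;\theta)$ has Gaussian tails and the proposals have polynomial tails. The fourth moments are bounded since $\nu>4$. Condition (R3) holds since $\M$ is $C^1$ on a neighborhood of the compact set of statistics.

\emph{Free setting.} Completing the square shows that
\begin{equation}\label{eq:ols}
\beta_\ell=\sum_is_i[z_\ell]c_{i\ell}^\top X_\ell^{-1},\quad
\Omega_\ell=\frac1N\sum_is_i\big[(z_\ell-\beta_\ell c_{i\ell})(z_\ell-\beta_\ell c_{i\ell})^\top\big],\quad
v=\frac{\sum_i\rho_i}{N_{\rm tot}}
\end{equation}
is the unique maximizer of $J(\cdot,s)$ whenever it lies in $\Theta$. The mixed second derivatives between $\beta$, $\Omega$ and $v$ vanish there, and the three remaining blocks are negative definite. Thus $H_s\succ0$.

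Each update keeps a positive fraction of every $s_i^{(k-1)}$, because $\gamma_k<1$. If $t>0$ is the smallest fraction, then $\Omega^{(k)}\succeq t\,\Omega^{(k-1)}\succ0$. By realizability and Assumption~\ref{a:F}(i), $v^{(k)}$ stays in a fixed compact subinterval of $(0,\infty)$. Hence the algorithm is well defined, and $p(x_i|z;\theta^{(k)})$ is bounded above and away from zero, uniformly in $z$ and $k$. With Assumption~\ref{a:F}(iii), this gives (R1), and (R2) for rule \eqref{eq:I}.

For (R3), let $\theta=\M(s)$ and $s+\chi\in\mathcal A$. Put $U_\ell=\sum_i\chi_i[\eta_{i\ell}]c_{i\ell}^\top X_\ell^{-1}$. Since $\sum_is_i[\eta_{i\ell}]c_{i\ell}^\top=0$ and $\sum_is_i[\eta_{i\ell}\eta_{i\ell}^\top]=NI$, the value $\theta'$ of \eqref{eq:ols} at $s+\chi$ satisfies
\begin{equation}\label{eq:incr}
\begin{gathered}
\Omega_\ell^{-1/2}(\beta'_\ell-\beta_\ell)=U_\ell,\qquad \frac{v'}v=1+\frac{\sum_i\chi_i[R_i]}{N_{\rm tot}v},\\
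\Omega_\ell^{-1/2}\Omega'_\ell\,\Omega_\ell^{-1/2}=I+\frac1N\sum_i\chi_i[\eta_{i\ell}\eta_{i\ell}^\top]-\frac1NU_\ell X_\ell U_\ell^\top .
\end{gathered}
\end{equation}
Define $T_i$ by $T_i\bar z=(1,\eta_i)$. By \eqref{eq:incr}, $T_iG_i(\theta')T_i^\top$ is a polynomial in the standardized entries of $\chi$. It equals $I$ at $\chi=0$, and its coefficients depend only on the covariates. The Thompson metric is invariant under congruence and is comparable to the norm distance near $I$. This proves (R3) with a uniform $B$.

\emph{The normalizers.} In both settings, (R1) thus holds for all $k$ with some $B$. For each integer $B$, the martingale $\sum_k\gamma_k(\bar w_i-p_i(\theta^{(k-1)}))1_{\{\text{(R1) holds at }k\}}$ is bounded in $L^2$ and converges. Let $o_k\to0$ be its tail after index $k$. When (R1) holds,
\[
Z_i^{(k)}+o_k=(1-\gamma_k)(Z_i^{(k-1)}+o_{k-1})+\gamma_k\big(p_i(\theta^{(k-1)})+o_{k-1}\big),
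\]
and $1/B\le p_i(\theta^{(k-1)})=\E[\bar w_i|\F_{k-1}]\le B$. Since $\sum\gamma_k=\infty$, eventually $1/(2B)\le Z_i^{(k)}\le2B$. Replacing $B$ by $2B$ completes the proof.
\end{proof}

\subsection{Step 1: Robbins--Monro Form}
\begin{proof}[Proof of Lemma~\ref{l:rm} (Noise and bias)]
Condition on $\F_{k-1}$, take all norms at $\theta=\theta^{(k-1)}$, and drop the index $i$. The bounds on $\lambda_k$ follow from $1/B\le p\le B$ and (R2). Define $\gamma_k\xi_k$ as the increment of $s$ minus its conditional mean.

\emph{Rule \eqref{eq:P}.} The increment is $\gamma_kU/Z^{(k)}$ with $U=K^{-1}\sum_jw(z_j)(S(z_j)-s^{(k-1)})$. By Lemma~\ref{l:unif},
\[
\E U=p\,(\bar S(\theta)-s^{(k-1)}),\qquad\E\|U\|^2\le Bp\,\E_\pi\|S-s^{(k-1)}\|^2\le C .
\]
Moreover, $Z^{(k)}\ge1/(2B)$ and $|1/Z^{(k)}-1/Z^{(k-1)}|\le C\gamma_k$. The assertions follow.

\emph{Rule \eqref{eq:I}.} We prove a uniform version of the usual estimate, cf.\ \cite{APSS}. Let $\omega_j=w(z_j)/p\in[0,B^2]$, $\varphi_j=S(z_j)-\bar S(\theta)$, $U=K^{-1}\sum\omega_j\varphi_j$ and $V=K^{-1}\sum\omega_j$. Then $\widehat S-\bar S(\theta)=U/V$, $\E U=0$ and $\E V=1$. By (R2), $\E\|\varphi_j\|^2\le C$, so $\E\|U\|^2+\E(1-V)^2\le C/K$. Since $\|U/V\|^2\le\sum_j\|\varphi_j\|^2$, splitting at $V=1/2$ and using independence and Hoeffding's inequality gives
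\[
\E\|U/V\|^2\le4\E\|U\|^2+K\,\E\|\varphi_1\|^2\,\Prob\Big(\sum_{j\ge2}\omega_j<\frac K2\Big)\le\frac CK+CKe^{-cK}\le\frac CK .
\]
Finally, $U/V=U+(1-V)U/V$, and the Cauchy--Schwarz inequality yields $\|\E[U/V]\|\le C/K$.
\end{proof}

\subsection{Step 2: The Shadow Sequence}
\begin{proof}[Proof of Lemma~\ref{l:shadow} (Lyapunov increase)]
Take $n$ so large that $\sup_{k>n}\gamma_k$ is small in terms of $B$. In particular, $\alpha_{k,i}\le1$ for active $k$.

\emph{Existence.} The first bound in \eqref{eq:close} is trivial for $k=n+1$. Suppose it holds for an active $k$. Then $\dist(\theta^{(k-1)},\tth^{(k-1)})\le1/4$, and \eqref{eq:norms} and Lemma~\ref{l:unif} give
\[
\|\ts^{(k-1)}-s^{(k-1)}\|_{\theta^{(k-1)}}\le\frac1{4B},\qquad\|\ts^{(k)}-\ts^{(k-1)}\|_{\theta^{(k-1)}}\le C\gamma_k\le\frac1{4B}.
\]
By (R3), $\tth^{(k)}$ exists and is within distance $1/2$ of $\theta^{(k-1)}$. It is $\F_{k-1}$-measurable by construction. Lemma~\ref{l:unif} applies at $\tth^{(k)}$, and $h_k\le C$. If $k+1$ is active, then $\|s^{(k)}-\ts^{(k)}\|_{\theta^{(k-1)}}\le3\eps_k\le1/(4B)$. So $s^{(k)}$ lies in the ball of (R3) as well, and $\dist(\theta^{(k)},\tth^{(k)})\le3B\eps_k$. This proves \eqref{eq:close} by induction. By (R3) and Lemma~\ref{l:unif}(iii),
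\[
\delta_k\le C\gamma_k\|\bar S(\theta^{(k-1)})-\ts^{(k-1)}\|_{\tth^{(k-1)}}\le C\gamma_k(h_{k-1}+\eps_{k-1}),
\]
which is \eqref{eq:speed}. In particular, $\dist(\theta^{(n)},\tth^{(k)})\le C\tau_k$.

\emph{The averaged bound.} Unrolling the recursion gives the convex combination
\begin{equation}\label{eq:mix}
\ts_i^{(k)}=\Pi_{k,i}s_i^{(n)}+\sum_{j=n+1}^k\omega_{kj,i}\bar S_i(\theta^{(j-1)}),\qquad\Pi_{k,i}=\prod_{j=n+1}^k(1-\alpha_{j,i})\le e^{-\tau_k/B^2}.
\end{equation}
With the same weights, define
\begin{align*}
I_i(\theta)&=\log p_i(\theta)-J_i(\theta,s_i^{(n)})-\log p_i(\theta^{(n)})+J_i(\theta^{(n)},s_i^{(n)}),\\
D_{k,i}(\theta)&=\Pi_{k,i}I_i(\theta)+\sum_{j=n+1}^k\omega_{kj,i}\KL\big(\pi_i(\theta^{(j-1)})\,\|\,\pi_i(\theta)\big).
\end{align*}
As a function of $\theta$, the divergence $\KL(\pi_i(\theta')\|\pi_i(\theta))$ equals $\log p_i(\theta)-J_i(\theta,\bar S_i(\theta'))$ plus a constant. Since $J_i$ is affine in $s_i$, the function $Q_k=\LL-\sum_iD_{k,i}$ differs from $J(\cdot,\ts^{(k)})$ by a constant. Hence $\tth^{(k)}$ maximizes $Q_k$. Put $V_k=Q_k(\tth^{(k)})$. From $V_k\ge Q_k(\tth^{(k-1)})$ we obtain
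\begin{equation}\label{eq:V}
V_k-V_{k-1}\ge\sum_i\alpha_{k,i}\Big[D_{k-1,i}(\tth^{(k-1)})-\KL\big(\pi_i(\theta^{(k-1)})\,\|\,\pi_i(\tth^{(k-1)})\big)\Big].
\end{equation}
The divergence here is at most $C\eps_{k-1}^2$, by Lemma~\ref{l:unif}(ii) and \eqref{eq:close}.

\emph{The initial term.} Evaluate $I_i$ at $\theta=\tth^{(k)}$ using \eqref{eq:J}. The two log-likelihoods are bounded, and so is the trace at $\theta^{(n)}$ by Lemma~\ref{l:unif}(iv). The terms $\rho_i/v$ are bounded, and the terms $\log\det G_i$ and $\log v$ change by at most $C\tau_k$. Therefore
\[
I_i(\theta)\ge\tfrac12\tr\big(G_i(\theta)^{-1}A_i^{(n)}\big)-C(1+\tau_k)\ge\tfrac12\|s_i^{(n)}-\bar S_i(\theta)\|_\theta-C_1(1+\tau_k),
\]
where the second inequality uses $A_i^{(n)}\succeq0$. Define
\[
\Gamma_{k,i}=D_{k,i}(\tth^{(k)})+C_1\Pi_{k,i}(1+\tau_k)\ge0,\qquad\Gamma_k=\sum_i\Gamma_{k,i}.
\]
Subtract $\bar S_i(\tth^{(k)})$ from \eqref{eq:mix}. The initial term has norm at most $2\Gamma_{k,i}$. The sum has norm at most $C(\sqrt{\Gamma_{k,i}}+\Gamma_{k,i})$, by Lemma~\ref{l:unif}(iii) and Jensen's inequality. Thus $h_k\le C(\sqrt{\Gamma_k}+\Gamma_k)$. Since also $h_k\le C$, it follows that $h_k^2\le C\Gamma_k$.

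\emph{The Lyapunov function.} Let $u_k=(1+\tau_k)e^{-\tau_k/B^2}$. Then $u_k\le C$ and $\sum_{k>n}\gamma_ku_{k-1}\le C$. By \eqref{eq:V},
\[
V_k-V_{k-1}\ge c\gamma_k\Gamma_{k-1}-C_2\gamma_ku_{k-1}-C\gamma_k\eps_{k-1}^2 .
\]
So $\Phi_k=V_k+C_2\sum_{j=n+1}^k\gamma_ju_{j-1}$ satisfies the last inequality in \eqref{eq:lyap}. Furthermore,
\[
\Phi_k+\Gamma_k-\LL(\tth^{(k)})=C_1(1+\tau_k)\sum_i\Pi_{k,i}+C_2\sum_{j=n+1}^k\gamma_ju_{j-1}
\]
is bounded, and it converges if all $k$ are active. As $|\LL(\tth^{(k)})|\le C$, we get $|\Phi_k+\Gamma_k|\le C$, and so $\Phi_k\le C$. Inserting $\Gamma_{k-1}\ge-C-\Phi_{k-1}$ into the inequality for $\Phi_k-\Phi_{k-1}$ gives $\Phi_k\ge(1-c\gamma_k)\Phi_{k-1}-C\gamma_k$. Since $\Phi_n=\LL(\theta^{(n)})\ge-N\log B$, induction gives $\Phi_k\ge-C$.
\end{proof}

\subsection{Step 3: The Iterates Follow the Shadow}
\begin{proof}[Proof of Proposition~\ref{p:track} (Tracking)]
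Let $e_k=s^{(k)}-\ts^{(k)}$ and $\underline\lambda=B^{-2}$. For active $k$, \eqref{eq:rm} gives $e_k=\bar e_k+\gamma_k\xi_k$, where $\bar e_{k,i}=(1-\alpha_{k,i})e_{k-1,i}+\gamma_k\Delta_{k,i}$ is $\F_{k-1}$-measurable. By \eqref{eq:norms} and convexity of the square,
\[
\|\bar e_k\|^2_{\tth^{(k)}}\le e^{2\delta_k}\big[(1-\underline\lambda\gamma_k)\eps_{k-1}+C\gamma_kb_k\big]^2\le e^{2\delta_k-\underline\lambda\gamma_k}\eps_{k-1}^2+C\gamma_kb_k^2 .
\]
Lemma~\ref{l:shadow} and Young's inequality give constants $C_3,c_4,C_4$, independent of $\eps_\star$, with
\[
2\delta_k\le\gamma_k\big[\underline\lambda/4+C_3(\Gamma_{k-1}+\eps^2_{k-1})\big],\qquad\Phi_k-\Phi_{k-1}\ge\gamma_k\big[c_4\Gamma_{k-1}-C_4\eps_{k-1}^2\big].
\]
Set $\Lambda=C_3/c_4$, and fix $\eps_\star\le1/(12B)$ with $(C_3+\Lambda C_4)\eps_\star^2\le\underline\lambda/4$. Then
\[
2\delta_k-\underline\lambda\gamma_k-\Lambda(\Phi_k-\Phi_{k-1})\le-\underline\lambda\gamma_k/2 .
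\]
The variable $X_k=e^{-\Lambda\Phi_k}\eps_k^2$ is comparable to $\eps_k^2$, since $|\Phi_k|\le C$. Expanding $\eps_k^2=\|\bar e_k+\gamma_k\xi_k\|^2_{\tth^{(k)}}$ now gives, for active $k$,
\begin{equation}\label{eq:X}
X_k\le(1-c_5\gamma_k)X_{k-1}+c_5\gamma_kC_5b^2+M_k-M_{k-1},\qquad c_5=\underline\lambda/4 .
\end{equation}
Here $M_n=0$, and for all $k>n$
\[
M_k-M_{k-1}=1_{\{k\text{ active}\}}\Big[e^{-\Lambda\Phi_k}\big(2\gamma_k\langle\bar e_k,\xi_k\rangle_{\tth^{(k)}}+\gamma_k^2\|\xi_k\|^2_{\tth^{(k)}}\big)+C\gamma_k(b_k^2-b^2)\Big].
\]
Because $\Phi_k$ and $\tth^{(k)}$ are predictable, the terms linear in $\xi_k$ are martingale differences with variance at most $C\gamma_k^2$. The other terms are non-negative and have summable expectations. Hence $M_k$ converges almost surely. By Doob's inequality, $M^\ast=\sup_k|M_k|$ satisfies
\[
\E M^\ast\le C\Big(\sum_{k>n}\gamma_k^2\Big)^{1/2}+C\sum_{k>n}\big(\gamma_k^2+\gamma_k(b_k^2-b^2)\big)\xrightarrow[n\to\infty]{}0 .
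\]
For $X_k'=X_k-C_5b^2-M_k$, inequality \eqref{eq:X} reads $X'_k\le(1-c_5\gamma_k)X'_{k-1}-c_5\gamma_kM_{k-1}$. Since $X'_n\le0$, induction gives $X_k'\le M^\ast$. Thus $\eps_k^2\le C_6(b^2+M^\ast)$ for every active $k$.

Put $b_\star^2=\eps_\star^2/(2C_6)$ and let $b\le b_\star$. If $M^\ast\le b_\star^2$ and all iterations after $n$ are $B$-regular, induction shows that all $k>n$ are active. As $n\to\infty$, the probability of the first condition tends to one, and the events described by the second increase to $\mathcal E_B$. So almost surely on $\mathcal E_B$ some $n$ has the required property.

Summing \eqref{eq:X} gives the stated bound. If $b=0$, then $X_k-M_k$ is non-increasing and bounded below, so $X_k$ converges. Its limit is zero, because $\sum\gamma_kX_{k-1}<\infty$ and $\sum\gamma_k=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:res} (Residuals)]
On $\mathcal E_B$, eventually $\varrho_k\le C$. This proves (i) if $b>b_\star$. Otherwise take $n$ from Proposition~\ref{p:track}. By \eqref{eq:close} and Lemma~\ref{l:unif}(iii),
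\begin{equation}\label{eq:res}
\varrho_k^2\le C(h_k^2+\eps_k^2)\le C(\Gamma_k+\eps_k^2).
\end{equation}

(i) Summing \eqref{eq:lyap} gives $\sum_{j=n+1}^k\gamma_j\Gamma_{j-1}\le C+C\sum_{j=n+1}^k\gamma_j\eps_{j-1}^2$. Combine this with \eqref{eq:res} and Proposition~\ref{p:track}.

(ii) Now $\sum\gamma_k(\Gamma_{k-1}+\eps^2_{k-1})<\infty$. The sequence $\Phi_k$ is bounded and non-decreasing up to summable terms, so it converges. By Lemma~\ref{l:shadow}, $\LL(\tth^{(k)})-\Gamma_k$ converges. The increments of $\LL(\tth^{(k)})$ are $O(\gamma_k)$ by \eqref{eq:speed}. Hence $|\Gamma_k-\Gamma_m|\le C(\tau_k-\tau_m)+o(1)$ as $m\to\infty$, uniformly in $k\ge m$.

Suppose that $\Gamma_m\ge3\kappa>0$ for arbitrarily large $m$. Then $\Gamma_k\ge\kappa$ as long as $\tau_k-\tau_m\le\kappa/C$, and so $\sum_{k>m}\gamma_k\Gamma_{k-1}\ge\kappa^2/C$. This contradicts the convergence of the series. Thus $\Gamma_k\to0$. The claims follow from $\eps_k\to0$, \eqref{eq:res}, \eqref{eq:close}, \eqref{eq:speed} and Lemma~\ref{l:unif}(ii).

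(iii) Let $a_k=Z_i^{(k)}-p_i(\tth^{(k)})$. For active $k$,
\begin{gather*}
a_k=(1-\gamma_k)a_{k-1}+\gamma_ko_k+\gamma_k\big(\bar w_i-p_i(\theta^{(k-1)})\big),\\
o_k=p_i(\theta^{(k-1)})-p_i(\tth^{(k-1)})-\gamma_k^{-1}\big(p_i(\tth^{(k)})-p_i(\tth^{(k-1)})\big).
\end{gather*}
The variable $o_k$ is $\F_{k-1}$-measurable, and $|o_k|\le C(h_{k-1}+\eps_{k-1})$. Therefore
\[
\E[a_k^2|\F_{k-1}]\le(1-\gamma_k)a_{k-1}^2+\gamma_ko_k^2+B^2\gamma_k^2 .
\]
For each fixed $n$, apply the Robbins--Siegmund theorem to $a_k^21_{\{k\text{ active}\}}$. It gives $\sum\gamma_ka_{k-1}^2<\infty$ and $a_k\to0$. Finally, $|\lambda_{k,i}-1|\le C(|a_{k-1}|+\eps_{k-1})$.
\end{proof}

\subsection{Step 4: Local Structure}
\begin{proof}[Proof of Lemma~\ref{l:local} (Structure near an equilibrium)]
The integrands defining $Y_i$ extend holomorphically in $\theta$ to a complex neighborhood of any point of $\Theta$. There they are dominated by $Ce^{-c|z|^2}$, since $R_i$ and $1/g_{ij}$ are bounded. Hence $Y$, $p_i$ and $\LL$ are analytic. The map $\M$ is analytic by $H_s\succ0$ and the analytic implicit function theorem. The moment bound follows from
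\[
\int w_i^4|S_i|^4r_i^{(k)}dz\le B^3\int|S_i|^4p(x_i,z;\theta^{(k-1)})\,dz .
\]

Let $\Xi_\theta$ be the linear part of the affine map $s\mapsto\nabla_\theta J(\theta,s)$. At $\theta=\M(s)$, implicit differentiation and Fisher's identity give
\begin{equation}\label{eq:DM}
D\M(s)=H_s^{-1}\Xi_\theta,\qquad\Xi_\theta(\bar S(\theta)-s)=\nabla\LL(\theta).
\end{equation}

(i) Write $\theta=\theta(y)$ and $\mathsf g=\nabla\LL(\theta)$. Since $F_i=p_i\bar S_i-Z_is_i$ has upper left entry $p_i-Z_i$, we have near $y^\star$
\[
|p_i/Z_i-1|+|\bar S_i-s_i|\le C|F|,\qquad|\mathsf g|\le C|F| .
\]
The derivative of $s_i=y_i/Z_i$ in direction $F$ is $(p_i/Z_i)(\bar S_i-s_i)$. Thus $D\theta(y)F=H_s^{-1}\mathsf g+O(|F|^2)$ by \eqref{eq:DM}. Using $DF=DY\,D\theta-I$,
\[
\langle\nabla W,F\rangle\le-c|\mathsf g|^2+C\omega|F||\mathsf g|-\omega|F|^2+C|F|^3\le-\tfrac\omega2|F|^2+C|F|^3
\]
for small $\omega$. This proves the first bound near $y^\star$. The second follows from $|\mathsf g|\le C|F|$.

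(ii) Here $s^\star=s(y^\star)=\bar S(\theta^\star)$. Write $H=H_{s^\star}$. Differentiating Fisher's identity gives $\nabla^2\LL=-H+\Xi\,D\bar S$ at $\theta^\star$. Since $\theta\circ Y=\M\circ\bar S$,
\[
D\theta(y^\star)\,DY(\theta^\star)=I+H^{-1}\nabla^2\LL(\theta^\star).
\]
By Sylvester's law of inertia, $H^{-1}\nabla^2\LL(\theta^\star)$ has an eigenvalue $\kappa>0$. Let $u^\top$ be a left eigenvector and $\phi=u^\top D\theta(y^\star)$. Then $\phi\,DY(\theta^\star)=(1+\kappa)u^\top\ne0$ and $\phi\,DF(y^\star)=\kappa\phi$.

Write $\phi(y)=\sum_i\phi_i(y_i)$ and $\varphi_i(z)=\phi_i(S_i(z))$. Rescaling a single $y_i$ does not change $\theta(y)$, so
\[
\int\varphi_i(z)p(x_i,z;\theta^\star)\,dz=\phi_i(y_i^\star)=0 .
\]
Not all $\varphi_i$ vanish almost everywhere, since otherwise $\phi\circ Y\equiv0$. For any proposals, conditional independence and Jensen's inequality give
\[
\E[\phi(\zeta_k)^2|\F_{k-1}]\ge\frac1K\sum_i\Big[\Big(\int|\varphi_i|\,p(x_i,z;\theta^{(k-1)})\,dz\Big)^2-\Big(\int\varphi_i\,p(x_i,z;\theta^{(k-1)})\,dz\Big)^2\Big].
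\]
The right-hand side is continuous in $\theta^{(k-1)}$ and positive at $\theta^\star$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:main}--\ref{t:I}}
\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:I}]
By Lemma~\ref{l:reg}, it suffices to argue on $\mathcal E_B$. There $|\nabla\LL|_{\theta^{(k)}}\le C\varrho_k$ for large $k$, by Lemma~\ref{l:unif}(iv). Proposition~\ref{p:res} with $b=1/K$ gives Theorem~\ref{t:I}(i). With $b=0$, it gives Theorem~\ref{t:main}(i), also in the situation of Theorem~\ref{t:I}(ii). Theorem~\ref{t:main}(iii) follows from $\lambda_{k,i}\to1$.

Limit points in $\Theta$ are stationary by continuity. Let one of them be an isolated stationary point, and suppose that the sequence does not converge to it. Since the steps tend to zero, the sequence then visits a small compact annulus around that point infinitely often. This annulus can be chosen free of stationary points, yet it contains a limit point, which is a contradiction.
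\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:int}(i) (Single limit)]
\emph{Smoothing the noise.} Let $\mathcal K_m$ be increasing compact subsets of $\Theta$ whose interiors cover $\Theta$. Fix $m$, and let $\iota_k$ indicate that iteration $k$ is $m$-regular and $\theta^{(k-1)}\in\mathcal K_m$. With $\Lambda=2/c_1$, define
\[
\mathsf e_k=(1-\Lambda\gamma_k)\mathsf e_{k-1}+\gamma_k\iota_k\zeta_k ,
\]
starting from zero at a large deterministic index. Then $\E|\mathsf e_k|^2\le(1-2k^{-a})\E|\mathsf e_{k-1}|^2+Ck^{-2a}$, and induction gives $\E|\mathsf e_k|^2=O(k^{-a})$. By the Robbins--Siegmund theorem, $\mathsf e_k\to0$ almost surely.

Since $a>2/3$, there is $p\in(1-a,2a-1)$. Taking expectations shows that, almost surely, $\sum\gamma_k|\mathsf e_{k-1}|<\infty$ and $\sum k^p\gamma_k|\mathsf e_{k-1}|^2<\infty$. Hence
\[
t_k:=\sum_{j>k}\gamma_j|\mathsf e_{j-1}|^2=O(k^{-p}).
\]
Fix a path on which these facts hold for all $m$, together with Lemma~\ref{l:reg} and Proposition~\ref{p:res}.

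\emph{Descent.} Suppose that $\theta^\star\in\Theta$ is a limit point. By Proposition~\ref{p:res}, $F(y^{(k)})\to0$ along every subsequence on which $\theta^{(k)}$ stays in a compact set. Thus $y^\star=Y(\theta^\star)$ is a limit point of $y^{(k)}$. It lies in $\mathcal Y$: in the stable setting by compactness, and in the free setting because posteriors have positive definite covariance and $\sum_i\inf R_i>0$. By continuity, $\theta(y^\star)=\theta^\star$ and $F(y^\star)=0$.

Choose $r>0$ and $\vartheta<1$ with $a+p\vartheta>1$, such that Lemma~\ref{l:local}(i) and the {\L}ojasiewicz inequality for $W$ hold on the closed ball of radius $3r$ around $y^\star$. Choose $m$ such that $\mathcal K_m$ contains the image of this ball under $\theta(\cdot)$ and all late iterations are $m$-regular. Put $x_k=y^{(k)}-\mathsf e_k$ and $\mathsf f_k=|F(x_k)|$. If $k$ is large and $|x_{k-1}-y^\star|\le r$, then $\iota_k=1$ and
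\begin{equation}\label{eq:xstep}
x_k-x_{k-1}=\gamma_k\big(F(y^{(k-1)})+\Lambda\mathsf e_{k-1}\big)=\gamma_k\big(F(x_{k-1})+O(|\mathsf e_{k-1}|)\big).
\end{equation}
In particular, $|x_k-y^\star|\le2r$. Taylor's formula, Lemma~\ref{l:local}(i) and Young's inequality give
\[
W(x_k)\le W(x_{k-1})-c\gamma_k\mathsf f_{k-1}^2+C_1\gamma_k|\mathsf e_{k-1}|^2 .
\]
So $u_k=W(x_k)-W(y^\star)+C_1t_k$ satisfies $u_{k-1}-u_k\ge c\gamma_k\mathsf f_{k-1}^2$ for these $k$.

\emph{Finite length.} Let $d_k=|\mathsf e_{k-1}|+t_{k-1}^\vartheta$, so that $\sum\gamma_kd_k<\infty$. The {\L}ojasiewicz inequality, $|\nabla W|\le C|F|$ and \eqref{eq:xstep} give $\max(|u_{k-1}|,|u_k|)^\vartheta\le C(\mathsf f_{k-1}+d_k)$. With $\Psi(u)=\int_0^u|t|^{-\vartheta}dt$ and the convention $0/0=0$,
\[
\Psi(u_{k-1})-\Psi(u_k)\ge c\gamma_k\frac{\mathsf f_{k-1}^2}{\mathsf f_{k-1}+d_k}\ge c\gamma_k(\mathsf f_{k-1}-d_k).
\]
Together with \eqref{eq:xstep}, this yields
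\begin{equation}\label{eq:length}
|x_k-x_{k-1}|\le C\big(\Psi(u_{k-1})-\Psi(u_k)\big)+C\gamma_kd_k .
\end{equation}
Along the indices with $|x_k-y^\star|\le2r$, we have $u_k\to0$, because $\LL(\theta^{(k)})\to\LL(\theta^\star)$, $F(y^{(k)})\to0$ and $\mathsf e_k\to0$. Start at an index $n$ with $|x_n-y^\star|<r/2$, and sum \eqref{eq:length} up to the first exit from the ball of radius $r$. The resulting bound on the path length tends to zero as $n\to\infty$. For large $n$ there is therefore no exit, and the path has finite length. Hence $y^{(k)}\to y^\star$ and $\theta^{(k)}\to\theta^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:int}(ii) (No strict saddles)]
\emph{Reduction.} Fix $B$ and a point $y^\star$ as in Lemma~\ref{l:local}(ii). Write $y-y^\star=x^++x^-$ with $x^\pm\in E^\pm$, and put $P(y)=x^+-\psi(x^-)$. The $C^1$ map $DP\,F$ vanishes on $\{P=0\}$. Integrating its derivative in $x^+$ gives $DP(y)F(y)=A(y)P(y)$, where $A$ is continuous and $A(y^\star)=DF(y^\star)|_{E^+}$. For a suitable inner product on $E^+$ and a small closed ball $\mathcal U\subset\mathcal Y$ around $y^\star$, it follows that
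\begin{equation}\label{eq:repel}
\langle DP(y)F(y),P(y)\rangle\ge c|P(y)|^2\qquad(y\in\mathcal U).
\end{equation}
In particular, $P$ vanishes at every zero of $F$ in $\mathcal U$. The form $\phi$ vanishes on $E^-=\ker DP(y^\star)$. After shrinking $\mathcal U$, Lemma~\ref{l:local} therefore shows that $\zeta_k'=DP(y^{(k-1)})\zeta_k$ satisfies $\E[|\zeta'_k|^2|\F_{k-1}]\ge c$ whenever $y^{(k-1)}\in\mathcal U$ and iteration $k$ is $B$-regular.

Extend $P$ from $\mathcal U$ to a global $C^2$ map with bounded first and second derivatives, and put $u_k=P(y^{(k)})$. For $n_0\in\mathbb N$, let $\mathcal E$ be the event that $u_k\to0$ and that, for all $k\ge n_0$, $y^{(k)}\in\mathcal U$ and iteration $k+1$ is $B$-regular. It suffices to show $\Prob(\mathcal E)=0$. Indeed, if $\theta^{(k)}$ converges in $\Theta$, then $y^{(k)}$ converges to a zero of $F$ in $\mathcal Y$, as in part (i). For each integer $B$, countably many of the open balls $\operatorname{int}\mathcal U$ cover all zeros whose Hessian $\nabla^2\LL$ has a positive eigenvalue.

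Let $n\ge n_0$ be large, $\sigma_n^2=\sum_{k>n}\gamma_k^2\le1$, and let $\Prob_n,\E_n$ denote conditioning on $\F_n$. Let $T_0$ be the first $k\ge n$ such that $y^{(k)}\notin\mathcal U$ or iteration $k+1$ is not $B$-regular. For $n<k\le T_0$,
\begin{equation}\label{eq:u}
u_k-u_{k-1}=\gamma_k(DP\,F)(y^{(k-1)})+\gamma_k\zeta'_k+o_k,\qquad|o_k|\le C\gamma_k^2(1+|\zeta_k|^2),
\end{equation}
and $|u_k-u_{k-1}|\le C\gamma_k(1+|\zeta_k|)$. For a constant $L$, let $T$ be the minimum of $T_0$ and the first $k\ge n$ with $|u_k|>L\sigma_n$. Put $q_n=\Prob_n(\mathcal E^c)$.

\emph{Return after an escape is unlikely.} Let $\hat u_k=u_k/|u_k|$, with $\hat u_k=0$ if $u_k=0$. By \eqref{eq:repel} and \eqref{eq:u},
\[
|u_k|\ge\langle\hat u_{k-1},u_k\rangle\ge|u_{k-1}|+\gamma_k\langle\hat u_{k-1},\zeta'_k\rangle-|o_k| .
\]
On $\mathcal E\cap\{T<\infty\}$, therefore,
\[
L\sigma_n\le\Big|\sum_{T<k\le T_0}\gamma_k\langle\hat u_{k-1},\zeta_k'\rangle\Big|+\sum_{T<k\le T_0}|o_k| .
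\]
Given $\F_T$, the right-hand side has expectation at most $C\sigma_n$, with $C$ independent of $L$. Fix $L=2C$. Markov's inequality gives $\Prob(\mathcal E|\F_T)\le1/2$ on $\{T<\infty\}$, and so $\Prob_n(T<\infty)\le2q_n$.

\emph{The noise forces an escape.} On $\{T=n\}$, the last bound gives $q_n\ge1/2$. Now work on $\{T>n\}$. For $n<k\le T$ and $n$ large, \eqref{eq:repel} and \eqref{eq:u} give
\[
\E[|u_k|^2-|u_{k-1}|^2|\F_{k-1}]\ge c\gamma_k^2-C\gamma_k^4-CL\sigma_n\gamma_k^2\ge\tfrac c2\gamma_k^2 .
\]
The variable $u^\ast=\sup_{m\ge n}|u_{m\wedge T}|$ is at most $L\sigma_n+C\sup_{n<k\le T}\gamma_k(1+|\zeta_k|)$. Since $\sum_{k>n}\gamma_k^4\le\sigma_n^4$, we have $\E_n(u^\ast)^4\le C\sigma_n^4$. Moreover, $u_{m\wedge T}\to0$ on $\mathcal E\cap\{T=\infty\}$, whose complement has conditional probability at most $3q_n$. The reverse Fatou lemma and the Cauchy--Schwarz inequality yield
\[
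\tfrac c2\,\sigma_n^2(1-2q_n)\le\tfrac c2\,\sigma_n^2\,\Prob_n(T=\infty)\le\limsup_m\E_n|u_{m\wedge T}|^2\le C\sigma_n^2\sqrt{3q_n}.
\]
Thus $q_n$ is bounded below by a positive constant for all large $n$. By L\'evy's zero-one law, $q_n\to0$ almost surely on $\mathcal E$. Hence $\Prob(\mathcal E)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kkt} (Singular limits)]
\emph{The gradient.} Write $l_i(z,v)=p(x_i|z;\theta)$. For $v$ in a compact subset of $(0,\infty)$, the function $l_i$ is bounded away from zero, and $l_i$, $\nabla_zl_i$, $\nabla_z^2l_i$ and $\partial_vl_i$ are bounded and continuous. Gaussian integration by parts gives, with $z\sim\mathcal N(m_i,\Omega)$,
\[
\nabla_\beta p_i=C_i^\top\E\nabla_zl_i,\qquad\nabla_\Omega p_i=\tfrac12[\E\nabla^2_zl_i]_{\rm bl},\qquad\partial_vp_i=\E\,\partial_vl_i .
\]
Hence $\nabla\LL$ extends continuously to $\Omega\succeq0$. It is bounded along the iterates, since $v^{(k)}$ stays in a compact subset of $(0,\infty)$.

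\emph{An expansion for the precision matrix.} Fix a matrix $U\succeq0$, $U\neq0$, and put $t_k=\tr(U(\Omega^{(k)})^{-1})$. We claim that
\begin{equation}\label{eq:prec}
\log t_k+\frac2N\sum_{j\le k}\frac{\gamma_j}{t_{j-1}}\tr\big(U\,\nabla_\Omega\LL(\theta^{(j-1)})\big)\quad\text{converges almost surely.}
\end{equation}
Write $\theta=\theta^{(k-1)}$, $\Omega=\Omega^{(k-1)}$ and $\chi^{(k)}=s^{(k)}-s^{(k-1)}$. By Lemmas~\ref{l:reg} and~\ref{l:rm}, $\sum_k\|\chi^{(k)}\|^2_{\theta^{(k-1)}}<\infty$ almost surely. The matrix $U_k=\Omega^{-1/2}U\Omega^{-1/2}/t_{k-1}$ is positive semidefinite with trace one. Thus the $\F_{k-1}$-measurable linear forms
\[
\mathsf L_k(\chi)=\frac1N\sum_i\tr\big(U_k\,\chi_i[\eta_i\eta_i^\top]_{\rm bl}\big)
\]
satisfy $|\mathsf L_k(\chi)|\le C\|\chi\|_\theta$. For large $k$, \eqref{eq:incr} gives
\[
\log t_k-\log t_{k-1}=-\mathsf L_k(\chi^{(k)})+O(\|\chi^{(k)}\|_\theta^2).
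\]
Insert \eqref{eq:rm}. The noise contributes a convergent martingale, and the bias contributes $O(\gamma_k^2)$. Replacing $\lambda_{k,i}$ by one costs at most $C\gamma_k\varrho_{k-1}\max_i|\lambda_{k,i}-1|$, which is summable by Proposition~\ref{p:res} and the Cauchy--Schwarz inequality. Finally, \eqref{eq:grad} gives
\[
\mathsf L_k(\bar S(\theta)-s^{(k-1)})=\frac{2}{Nt_{k-1}}\tr\big(U\,\nabla_\Omega\LL(\theta)\big).
\]
This proves \eqref{eq:prec}.

\emph{The fixed effects.} Take $U=I$. If $\sum\gamma_k/t_{k-1}$ were finite, then $t_k$ would be bounded by \eqref{eq:prec}, and the same series would diverge. So it diverges. Since $\lambda_{\min}(\Omega^{(k)})\ge1/t_k$, the first term of \eqref{eq:nat} at $\theta^{(k)}$ is at least $c|\nabla_\beta\LL(\theta^{(k)})|^2/t_k$. Theorem~\ref{t:main}(i) now gives $\liminf_k|\nabla_\beta\LL(\theta^{(k)})|=0$.

\emph{The limit.} Suppose that $\theta^{(k)}\to(\beta,\Omega,v)$, and let $\mathsf G=\nabla_\Omega\LL$ at this point. By continuity, $\nabla_\beta\LL=0$ there. Theorem~\ref{t:main}(i) gives $\partial_v\LL=0$ and $\Omega^{1/2}\mathsf G\,\Omega^{1/2}=0$.

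Almost surely, \eqref{eq:prec} holds simultaneously for $U=uu^\top$ and all rational $u\ne0$. If $\mathsf G\not\preceq0$, the open set $\{u:u^\top\mathsf Gu>0\}$ contains a rational basis. For each of its vectors, the terms of the series in \eqref{eq:prec} are eventually positive, so $u^\top(\Omega^{(k)})^{-1}u$ is bounded. Then $(\Omega^{(k)})^{-1}$ is bounded, $\Omega\succ0$, and $\mathsf G=0$, a contradiction. Hence $\mathsf G\preceq0$. Together with $\Omega^{1/2}\mathsf G\,\Omega^{1/2}=0$, this implies $\Omega\mathsf G=0$, which completes \eqref{eq:kkt}.
\end{proof}

\subsection{The Example}
\begin{proof}[Proof of Proposition~\ref{p:ex} (Non-vanishing gradient)]
By \eqref{eq:ols}, $v^{(k)}\in[1,2]$ and $v^{(k)}=v^{(k-1)}+\gamma_k(\hat v_k-v^{(k-1)})$, where $\hat v_k$ is the self-normalized estimate of
\[
\bar v(\theta)=\tfrac14\sum_i\E_{\pi_i(\theta)}R_i\qquad\text{at }\theta=\theta^{(k-1)}.
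\]
Let $\mathsf b(\theta)$ be its bias. It is continuous in $\theta$ by dominated convergence.

Let $\beta=0$. The prior and the proposal are then symmetric, and so is their density ratio $c(z)$. Define
\[
\widehat P_i=\frac{\sum_jc(z_{ij})1_{\{R_i(z_{ij})=4\}}}{\sum_jc(z_{ij})},\qquad\varphi(t)=\frac{qt}{1-(1-q)t}.
\]
Then $\hat v=1+\frac12(\varphi(\widehat P_1)+\varphi(\widehat P_2))$ and $\bar v=1+\varphi(1/2)$. Given the absolute values of the samples, their signs are independent and uniform. So $\widehat P_i$ has conditional mean $1/2$ and conditional variance
\[
\frac{\sum_jc(z_{ij})^2}{4(\sum_jc(z_{ij}))^2}\ge\frac1{4K}.
\]
On $[0,1]$ we have $\varphi''\ge2q(1-q)$, and $q(1-q)\ge1/5$ for $v\in[1,2]$. Hence $\mathsf b(\theta)\ge1/(20K)$ when $\beta=0$.

On the event in the proposition, \eqref{eq:exLL} implies $\beta^{(k)}\to0$, so $\liminf_k\mathsf b(\theta^{(k)})\ge1/(20K)$. The sequence $v^{(k)}$ is bounded, and the martingale part of its recursion converges. Therefore the partial sums of
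\[
\sum_k\gamma_k\big[\bar v(\theta^{(k-1)})-v^{(k-1)}+\mathsf b(\theta^{(k-1)})\big]
\]
are bounded. Since $\sum\gamma_k=\infty$, it follows that $\limsup_k(v^{(k)}-\bar v(\theta^{(k)}))\ge1/(20K)$. Fisher's identity gives $\partial_v\LL=2(\bar v-v)/v^2$, and $v\le2$ completes the proof.
\end{proof}

\end{document}
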